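# Asymptotically Optimal Online Pricing and Scheduling in EV Charging Networks with Stochastic Energy Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A charging operator quotes a price and promises a full charge when an electric vehicle (EV) arrives, long before it learns what the energy will cost. Existing logarithmic competitive ratios for this problem assume that electricity prices are known in advance. We obtain such ratios for random, arbitrarily correlated costs, with adversarial requests and with every promise kept in every scenario. We retain the usual assumptions: fixed capacities, small charging rates, bounded value densities, bounded stays that begin on arrival, and marginal costs below the lowest value density. Let $\theta$ be the product of the fluctuation ratios of per-unit surplus and of stay length.

For any number of stations and any known finite distribution of cost functions with non-decreasing marginals, we give a posted-pricing algorithm that is $(1+o(1))\ln\theta$-competitive against the best policy that knows all requests but not future costs. For one station with linear prices and price-independent requests, a second algorithm needs only the mean price path. It is $(2+o(1))\ln\theta$-competitive against a prophet who knows both the requests and the realized prices. As functions of $\theta$, both bounds have the best possible leading constant.

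## 1 Introduction

Public charging stations increasingly buy energy at real-time prices or draw it from on-site solar panels. A parked EV suits this supply, since it often stays longer than it needs to charge. Its driver, however, wants the bill and the delivered energy settled on arrival. The operator thus sells a firm service without knowing who will come next or when energy will be cheap. This leads to a basic question: *how much welfare does an operator lose by committing to its customers before it knows its costs?*

Bostandoost, Sun, Joe-Wong and Hajiesmaili [1] studied joint pricing and scheduling under unknown demand and gave an $O(\ln\theta)$-competitive algorithm for one station. They take the whole price path as known, and suggest that a historical estimate may stand in for it. They leave multiple stations as an open direction.

Random costs change the nature of the problem. An EV should wait for cheap energy, but waiting is safe only if capacity will remain to finish the charge. This must be true in every scenario, including those too unlikely to affect any expected cost. One can treat each node of the scenario tree as a resource, but general online packing bounds grow with the logarithm of the number of resources [5, 6]. That logarithm can be linear in the horizon.

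We show that the optimal ratio does not depend on the scenario tree, and we determine its leading term. Section 2 states the problem. Section 3 gives the algorithms and results, and Section 4 analyzes the algorithms. Section 5 reviews related work and Section 6 concludes.

### 1.1 Contributions

Our upper bounds hold under Assumptions 1–4 below. Asymptotic statements refer to $\theta\to\infty$, where rate limits of at most a $1/\ln^2\theta$ fraction of capacity suffice.

**Networks with a known cost law.** Theorem 1 gives the competitive ratio (CR) $\ln\theta+O((\ln\theta)^{2/3})$ against the best non-anticipative policy that knows the requests. The model covers station-specific prices, solar supply and price impact across stations. Requests may react to past prices.

**One station with only a forecast.** Suppose prices are linear and requests do not depend on them. Theorem 2 gives the CR $2\ln\theta+O((\ln\theta)^{3/4})$ against the hindsight optimum, using only the expected price of each slot.

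**Lower bounds.** Theorem 3 shows that the constants $1$ and $2$ cannot be improved. The first is needed even when prices are known, and the second even when their whole law is known. It also shows that Theorem 2 does not extend to $M$ stations with separate prices. There, either using only means or competing with hindsight can force a CR of $\min\{M,\theta\}/3$.

**Table 1.** Results for all-or-nothing requests.

| | Scheduling | Stations | Energy cost | CR |
|---|---|---|---|---|
| [2] | No | Many | None | $O(\ln\theta)$ |
| [3] | No | Many | None | $(1+o(1))\ln\theta$ |
| [4] | Yes | Many | Known prices, solar in intervals | Grows with system size and interval width |
| [1] | Yes | One | Known prices | $O(\ln\theta)$ |
| Theorem 1 | Yes | Many | Random, law known | $(1+o(1))\ln\theta$, non-anticipative benchmark |
| Theorem 2 | Yes | One | Random, means known | $(2+o(1))\ln\theta$, prophet benchmark |

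### 1.2 The Significance of the Theoretical Results

Theorem 1 says that scheduling, station choice and random costs together add nothing to the leading term of the ratio for rigid jobs without costs. With deterministic costs, its benchmark is the ordinary offline optimum, so it also answers the multi-station question of [1]. Theorem 2 justifies pricing from an unbiased estimate, provided that the charging schedule still reacts to realized prices.

The main new tool is Lemma 2. It takes charging plans that occupy a small share of the station and may leave EVs unfinished. It converts them online into schedules that finish every EV and draw nearly the planned total load *in every slot of every scenario*. Congestion can then be priced without reference to scenarios, and costs can be optimized without reference to promises.

Several ingredients are borrowed:

- Water-filling prices come from [1], and exponential prices from [5].
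- The marginal-gain argument of Lemma 3 follows the greedy analysis in [7].
- Postponing a backup as long as possible is an idea from fault-tolerant scheduling [8, 9].
- The mixture of price thresholds in Algorithm 2 comes from one-way trading [10].

## 2 Problem Statement

There are $M$ stations and slots $t=1,\dots,T$. Station $m$ can deliver $C_m$ units of energy per slot. A load is a nonnegative vector $w=(w_{mt})$, and $|w|$ is the sum of its entries. Vector inequalities are entrywise.

Serving load $w$ has a random cost $c(w)$. The probability space is a finite set of scenarios with a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$, where $\mathcal F_t$ is the information available at the start of slot $t$. A random vector is *adapted* if its slot-$t$ entries are $\mathcal F_t$-measurable.

EVs arrive one at a time. EV $n$ arrives in slot $a_n$ with a finite list of options. An option $o$ consists of a station $m_o$, a window $W_o=\{a_n,\dots,d_o-1\}$, a rate limit $R_o$, a demand $0<E_o\le R_o|W_o|$ and a private value $v_o$. A *partial schedule* for $o$ is a load $y$ supported on $\{m_o\}\times W_o$, with entries at most $R_o$ and $|y|\le E_o$. It is *complete* if $|y|=E_o$.

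The operator posts a price $\xi_o$ for each option. The EV takes an option maximizing $v_o-\xi_o$ if this maximum is nonnegative, and leaves otherwise. Ties follow a fixed rule.

In an *instance*, the list of EVs arriving in slot $t$, with their options and values, is an arbitrary $\mathcal F_t$-measurable function of the scenario. By adding EVs with no options, we may take each $a_n$ to be deterministic.

**Offline social welfare maximization problem.** In a given scenario, a feasible solution assigns each EV at most one option $o_n$, with a complete schedule $y_n$, so that $Y=\sum_n y_n$ satisfies $Y_{mt}\le C_m$. Its welfare is
$$\sum_n v_{o_n}-c(Y).$$
Such sums run over the EVs that receive an option. We use two benchmarks.

- $\mathrm{OPT}$ is the largest expected welfare of a policy that knows the instance, makes $o_n$ measurable with respect to $\mathcal F_{a_n}$, uses adapted schedules, and is feasible in every scenario.
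- $\mathrm{OPT}^+$, the *prophet's* welfare, is the expectation of the best welfare in each scenario.

The two coincide when there is only one scenario.

**Online problem.** An online algorithm knows the capacities and the parameters below, but not the instance. It must be feasible in every scenario. Its expected welfare is $\mathrm{ALG}$, and its CR is the supremum over instances of the benchmark divided by $\mathrm{ALG}$. We consider two settings.

- In the *known-law setting*, the algorithm knows the probability space, the filtration and the cost function of each scenario.
- In the *forecast setting*, there is one station and each EV has one option. The request sequence does not depend on the scenario. The cost is $c(w)=\sum_t p_tw_t$, and $p_t$ is observed at the start of slot $t$. The algorithm knows only the means $\bar p_t=\mathbb E[p_t]$ of the prices.

**Assumptions.** The first two assumptions are those of [1]. The third extends its bound on prices, and the fourth quantifies its infinitesimal-rate assumption.

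**Assumption 1 (Bounded value density).** $v_o/E_o\in[L,U]$.

**Assumption 2 (Bounded availability).** $|W_o|\in[D^{\min},D^{\max}]$, for positive integers $D^{\min}$ and $D^{\max}$.

**Assumption 3 (Bounded, non-decreasing marginal cost).** There are constants $p^{\min}\le p^{\max}<L$ such that, in every scenario, $c(0)=0$ and, for all loads $w\le w'$ and $y$,
$$p^{\min}|y|\le c(w+y)-c(w)\le c(w'+y)-c(w')\le p^{\max}|y|.$$

Examples are linear prices $\sum p_{mt}w_{mt}$, nonnegative prices net of solar output $\sum p_{mt}(w_{mt}-s_{mt})^+$, and price impact $\sum_t c_t(\sum_m w_{mt})$ with convex $c_t$.

We scale money so that $L-p^{\max}=1$, and put
$$\kappa=p^{\max}-p^{\min},\qquad \rho=U-p^{\min},\qquad \theta=\rho\,\frac{D^{\max}}{D^{\min}}.$$
For $p^{\min}=0$ this is the parameter $\theta$ of [1]. Fix $\varepsilon\in(0,1/8]$ and let
$$\alpha=\ln(6\theta/\varepsilon^4)>10.$$

**Assumption 4 (Small rates).** $R_o\le\varepsilon^2C_{m_o}/\alpha$.

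Define the *net value* $g_o=v_o-p^{\max}E_o\ge E_o$ and the *saving* $G(w)=p^{\max}|w|-c(w)$. Welfare then equals
$$\sum_n g_{o_n}+G(Y).\tag{1}$$
By Assumption 3, $G(0)=0$, and the increment $G(w+y)-G(w)$ lies in $[0,\kappa|y|]$ and is non-increasing in $w$. Hence $G$ is continuous, monotone, subadditive, and concave along rays from the origin. For linear prices we write $q=p^{\max}-p$ and $\bar q=\mathbb E[q]$, so that $G(w)=q\cdot w$.

## 3 Algorithms and Results

Both algorithms attach two objects to each admitted EV. Its *backup* is a complete schedule, fixed on arrival, that certifies that the promise can be kept. Its *plan* is an adapted partial schedule that pursues cheap energy. We drop station and EV indices when they are clear.

### 3.1 Two Subroutines

**BOOK** computes a backup and a congestion charge. Put
$$B=(1-2\varepsilon)C,\qquad H=\lceil\varepsilon D^{\min}\rceil,\qquad h=\lceil\varepsilon^2D^{\min}\rceil,\qquad \phi(x)=\varepsilon\,(e^{\alpha x/B}-1).$$
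Each station keeps a booked load $\beta_t$ and a padded load $x_t$ for all $t\ge1$, initially zero. Consider an option with window $W=\{a,\dots,d-1\}$.

1. Let $r=\min\{R,E/H\}$. The backup is $b_t=\min\{r,(\mu-x_t)^+\}$ for $t\in W$, with $\mu$ chosen so that $|b|=E$. This is possible because $r|W|\ge E$.
2. If $\beta_t+b_t>B$ for some $t\in W$, the option is *blocked at $t$* and its charge is $\pi=\infty$. Otherwise $\pi=\sum_{t\in W}b_t\,\phi(x_t+b_t)$.
3. If the option is taken, add $b$ to $\beta$ and $\hat b$ to $x$. Here $\hat b$ equals $b$ on $W$, equals $b_{d-1}$ on the next $h-1$ slots (the *pad*), and is zero elsewhere.

The pad makes one full slot raise the prices of $h$ slots. This is why the ratio depends on $D^{\max}/D^{\min}$ and not on $D^{\max}$.

**DELIVER** turns backups and plans into the actual schedules. Each station keeps counters $e_t\in[0,\varepsilon C]$, initially zero. Consider an admitted EV with backup $b$ and plan $z$.

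1. On admission, compute a *late schedule* $f$ by going backwards through $W$:
$$f_t=\min\Big\{R,\ \ b_t+\varepsilon C-e_t,\ \ E-\sum_{s>t}f_s\Big\}.\tag{2}$$
Then add $(f_t-b_t)^+$ to $e_t$. Let $\tau$ be the first slot with $f_\tau>0$, and let $P=\{t\in W:t>\tau,\ f_t<R\}$.
2. In slot $t\in W$, compute
$$f'_t=\max\Big\{z_t\mathbf 1\{t\notin P\},\ \ \sum_{s\le t}f_s-\sum_{s<t}f'_s\Big\},\tag{3}$$
and deliver $y_t=\varepsilon f_t+(1-\varepsilon)f'_t$.

Thus $f'$ follows the plan outside $P$, but never falls behind the late schedule.

### 3.2 A Posted-Pricing Algorithm for Networks

Let $Z^{(n)}$ be the sum of the plans of the first $n$ EVs. An EV that leaves has plan zero.

**Algorithm 1 (known-law setting).** When EV $n$ arrives:

1. For each option $o$, obtain a backup and a charge $\pi_o$ from BOOK.
2. For each option $o$, compute
$$\Delta_o=\max_z\ \mathbb E\big[G(Z^{(n-1)}+z)-G(Z^{(n-1)})\,\big|\,\mathcal F_{a_n}\big].\tag{4}$$
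The maximum is over adapted partial schedules $z$ for $o$ with $Z^{(n-1)}_{mt}+z_{mt}\le\varepsilon^2C_m$ for all $m,t$, in every scenario that is still possible.
3. Post the prices $\xi_o=p^{\max}E_o-(1-\varepsilon)\Delta_o+\pi_o$.
4. If the EV takes an option, update BOOK, let the plan $z_n$ be a maximizer in (4), and charge the EV by DELIVER.

The maximum in (4) exists by compactness, and computing it involves no future request. For linear prices it is a linear program on the scenario tree.

### 3.3 A Posted-Pricing Algorithm That Uses Only a Forecast

The second algorithm keeps a *base load* $\ell_t\in[0,\bar\ell]$, initially zero, where $\bar\ell=\varepsilon^2C/2$. A slot is *busy* if $\ell_t>\bar\ell/2$.

**Algorithm 2 (forecast setting).** When EV $n$ arrives:

1. Let $u_{nt}=\min\{R_n,(\mu-\ell_t)^+\}$ for $t\in W_n$, where $\mu$ is the largest level in $[0,\bar\ell]$ with $|u_n|\le E_n$.
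2. If $|u_n|=E_n$, the EV is *light*. Post $p^{\max}E_n$, which it accepts. Its backup is $u_n$ and its plan is $\varepsilon u_n+(1-\varepsilon)\zeta_n$, with $\zeta_n$ defined below.
3. Otherwise the EV is *heavy*, and slot $a_n$ is busy (see Section 4.5). Let $s$ be the first slot of the run of busy slots containing $a_n$. Obtain a backup and a charge $\pi_n$ from a separate copy of BOOK indexed by $s$, created empty on first use. Post $p^{\max}E_n-(1-\varepsilon)\,\bar q\cdot u_n+\pi_n$. If the EV accepts, update that copy and use the plan $u_n$.
4. If the EV is admitted, add $u_n$ to $\ell$ and charge it by DELIVER.

The schedules $\zeta_n$ are computed slot by slot, taking the light EVs in order of arrival. Slot $t\in W_n$ is *open* for $n$ if $\sum_{i<n}\zeta_{it}\le\bar\ell/2$. For a threshold $\sigma$, let $\zeta_n^\sigma$ charge at rate $R_n$ in every open slot with $q_t\ge\sigma$, stopping once it has delivered $E_n$. Set
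$$\zeta_n=\int_1^{e^\alpha}\zeta_n^\sigma\,\frac{d\sigma}{\alpha\sigma}.$$
The weights integrate to one, so $\zeta_n$ is an adapted partial schedule.

### 3.4 Main Results

**Theorem 1.** *In the known-law setting, under Assumptions 1–4, Algorithm 1 is feasible in every scenario, has nonnegative expected profit, and satisfies*
$$\mathrm{OPT}\le\big[(1+15\varepsilon)\alpha+3\varepsilon^{-2}\big]\,\mathrm{ALG}.$$
*For large $\theta$ and $\varepsilon=(\ln\theta)^{-1/3}$, the ratio is $\ln\theta+O((\ln\theta)^{2/3})$.*

**Theorem 2.** *In the forecast setting, under Assumptions 1–4, Algorithm 2 is feasible in every scenario, has nonnegative expected profit, and satisfies*
$$\mathrm{OPT}^+\le\big[2(1+19\varepsilon)\alpha+6\varepsilon^{-3}\big]\,\mathrm{ALG}.$$
*For large $\theta$ and $\varepsilon=(\ln\theta)^{-1/4}$, the ratio is $2\ln\theta+O((\ln\theta)^{3/4})$.*

With $\varepsilon=1/8$, both ratios are $O(1+\ln\theta)$ for every $\theta$. The proofs are in Section 4.

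**Theorem 3.** *The following bounds hold for randomized algorithms and arbitrarily small rates.*

*(a) Suppose $\kappa=0$ or $D^{\max}\ge2\lceil\ln^2\theta\rceil$. For one station and a suitable known, deterministic price path, every algorithm has CR at least $\ln\theta-3$.*

*(b) For arbitrarily large $\theta$, there are parameters and a price law in the forecast setting for which every algorithm has CR at least $2\ln\theta-O(\ln\ln\theta)$ against $\mathrm{OPT}^+$, even if it knows the law.*

*(c) For all $M$ and $\theta$, there are parameters for which the following holds with $M$ stations and linear prices. An algorithm that knows the law has worst-case CR at least $\min\{M,\theta\}/3$ against $\mathrm{OPT}^+$. An algorithm that knows only the means has the same lower bound against $\mathrm{OPT}$.*

*Proof.* Parts (a) and (b) use the standard increasing sequence for online knapsack [11]. A *batch* consists of $C/R$ identical EVs with $E=R|W|$. Suppose that batches arrive in rounds $1,\dots,K$ and that all windows share a slot. Suppose also that round $j$ gives the algorithm expected welfare at most $S_j$ per unit of capacity sold, with $S_j$ non-decreasing, and that the benchmark earns at least $\nu CS_j$ on the first $j$ rounds.

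Let $\chi_j$ be the expected fraction of capacity sold in round $j$, and let $A_j=\sum_{i\le j}\chi_iS_i$. The input may stop after any round, so $A_j\ge\nu S_j/\mathrm{CR}$. Summation by parts gives
$$1\ge\sum_j\chi_j=\frac{A_K}{S_K}+\sum_{j<K}A_j\Big(\frac1{S_j}-\frac1{S_{j+1}}\Big).$$
Therefore
$$\mathrm{CR}\ge\nu\Big(1+\sum_{j<K}\big(1-S_j/S_{j+1}\big)\Big).\tag{5}$$

(a) We may assume $\theta\ge e$. Put $\eta=1/\ln\theta$ and $t_0=D^{\min}$, and define prices by $1+q_t=\min\{1+\kappa,\ e^{\eta(t-t_0)^+}\}$. Each round has one batch, and $\nu=1$. Start with value density $L$ and window $\{1,\dots,t_0\}$. First slide the window, one slot per round, until it starts at $t_0$. Then lengthen it, one slot per round, to length $D^{\max}$. Finally raise the value density to $U$, in steps that multiply $S_j$ by at most $e^\eta$.

We have $S_1=D^{\min}$. Since $1+\kappa\le\theta$, at least half of the last window has $q_t=\kappa$. Hence $\theta/2\le S_K/S_1\le\theta$. Let $\gamma_j=\ln(S_{j+1}/S_j)$. Then $\gamma_j\le\eta+1/D$ when the length grows from $D$ to $D+1$, and $\gamma_j\le\eta$ in all other rounds. So
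$$\sum_j\gamma_j^2\le\eta\ln\theta+\sum_{D=D^{\min}}^{D^{\max}-1}\frac{\eta+1/D}{D}\le1+\eta(1+\ln\theta)+2\le5.$$
Using $1-e^{-\gamma}\ge\gamma-\gamma^2/2$ in (5) gives $\mathrm{CR}\ge1+\ln(\theta/2)-5/2\ge\ln\theta-3$.

(b) Each round contains a version of the two-item example for the prophet inequality [12]. For an integer $k\ge2$, let $K=k^2$, $S_0=0$ and $S_j=2k^3e^{j/k}$ for $1\le j\le K$. Always $q_1=0$. With probability $1/k$ the day is cheap, and $q_{j+1}=k(S_j-S_{j-1})$ for all $j$. Otherwise $q=0$. The type of day is revealed in slot 2.

All EVs arrive in slot 1. Round $j$ has two batches:

- one with window $\{1\}$ and net value density $S_j$;
- one with window $\{1,\dots,j+1\}$ and net value density $1$.

Since $j+1\le S_j/k$, either batch yields expected welfare at most $(1+1/k)S_j$ per unit of capacity. The prophet takes the second batch on a cheap day and the first otherwise, and earns at least $(2-1/k)CS_j$. Applying (5) to the sequence $(1+1/k)S_j$ gives
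$$\mathrm{CR}\ge\frac{2k-1}{k+1}\,k^2\big(1-e^{-1/k}\big)\ge2k-4.$$
We can take $\kappa=kS_K$, $\rho=(k+1)S_K$, $D^{\min}=1$ and $D^{\max}=K+1$. Then $\ln\theta=k+O(\ln k)$.

(c) Let $U=L$ and $T=D^{\min}=D^{\max}=M+1$, so that $\theta=1+\kappa$. One EV with $E=R$ arrives in slot 1 and can use any station. All savings in slot 1 are zero. One *special* station has $q=\kappa$ in a uniformly random later slot and $q=0$ elsewhere. The other stations have $q=\kappa/M$ in all later slots. Thus all stations have the same means.

A policy that knows the special station earns $\theta E$. An algorithm that selects it with probability at most $1/M$ earns at most $(1+2\kappa/M)E$. The quotient is at least $\min\{M,\theta\}/3$. For the first claim, make the special station uniformly random and hidden in slot 1. For the second, fix it to be the station that the algorithm selects least often. ∎

## 4 Competitive Analysis

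### 4.1 Roadmap for the Proof

Theorem 1 follows from three lemmas. The first two are deterministic and are also used for Theorem 2. Each final estimate of the form $F(\varepsilon)\le1+a\varepsilon$ below concerns a convex $F$ with $F(0)=1$, so it can be checked at $\varepsilon=1/8$.

**Lemma 1 (Booking).** *Run BOOK on EVs that satisfy Assumptions 2 and 4, in order of arrival. Give each option a number $\tilde v_o\in[E_o,\rho E_o]$. Suppose each EV takes an option maximizing $\tilde v_o-\pi_o$ if the maximum is nonnegative, and leaves otherwise. Let $V$ be the sum of $\tilde v_o$ over the options taken. Then every feasible solution $(o_n^*,y_n^*)$ satisfies*
$$\sum_n\tilde v_{o_n^*}\le\Gamma V,\qquad\text{where }\ \Gamma=(1+12\varepsilon)\alpha+2.$$

**Lemma 2 (Delivery).** *Fix a station and a scenario. Suppose that, in every slot, the backups total at most $(1-\varepsilon-\varepsilon^2)C$ and the plans total $Z_t\le\varepsilon^2C$. Then DELIVER gives every admitted EV a complete schedule, and the total load satisfies*
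$$(1-\varepsilon)Z_t\le Y_t\le C\qquad\text{for all }t.$$

**Lemma 3 (Savings).** *Let $Z$ be the sum of all plans in Algorithm 1. Let $(o_n^*,y_n^*)$ be any policy allowed in the definition of $\mathrm{OPT}$, with total load $Y^*$. Then*
$$\mathbb E\,G(Y^*)\le\mathbb E\sum_n\Delta_{o_n^*}+(1+2\varepsilon^{-2})\,\mathbb E\,G(Z).$$

*Proof of Theorem 1.* BOOK keeps the backups below $B\le(1-\varepsilon-\varepsilon^2)C$, and (4) keeps the plans below $\varepsilon^2C$. Lemma 2 gives feasibility and $Y\ge(1-\varepsilon)Z$. Hence $G(Y)\ge(1-\varepsilon)G(Z)$. The schedules are adapted, because (3) uses the plan only up to slot $t$.

Put $\tilde v_o=g_o+(1-\varepsilon)\Delta_o$. Since $0\le\Delta_o\le\kappa E_o$, we have $\tilde v_o\in[E_o,\rho E_o]$. Also $v_o-\xi_o=\tilde v_o-\pi_o$, so Lemma 1 applies in each scenario.

The chosen option $o_n$ is $\mathcal F_{a_n}$-measurable. The tower rule and telescoping therefore give $\mathbb E\sum_n\Delta_{o_n}=\mathbb E\,G(Z)$. By (1),
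$$(1-\varepsilon)\,\mathbb E\,G(Z)\le\mathbb E\,V\le\mathrm{ALG}.$$
The profit equals $\sum_n\pi_{o_n}+G(Y)-(1-\varepsilon)\sum_n\Delta_{o_n}$, which has nonnegative expectation.

Finally, Lemma 3 and then Lemma 1 give
$$\mathrm{OPT}\le\frac{\mathbb E\sum_n\tilde v_{o_n^*}}{1-\varepsilon}+(1+2\varepsilon^{-2})\,\mathbb E\,G(Z)\le\frac{\Gamma+1+2\varepsilon^{-2}}{1-\varepsilon}\,\mathrm{ALG}.$$
The last coefficient is at most $(1+15\varepsilon)\alpha+3\varepsilon^{-2}$. ∎

### 4.2 Proof of Lemma 1

**Two invariants.** At each station, during slot $a$:

- (i) $x_t$ is non-increasing for $t\ge a$;
- (ii) $x_s\ge\beta_t$ whenever $t\le s<t+h$.

The map $x\mapsto x+\min\{r,(\mu-x)^+\}$ is non-decreasing, so an update preserves (i) on $W$. It also preserves (i) from slot $d-1$ on, where $\hat b$ is non-increasing. By (i), $b$ is non-decreasing on $W$. Hence $\hat b_s\ge b_t$ for $t\le s<t+h$, which preserves (ii).

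Let $\lambda_{mt}$ be the final value of $\phi(x_t)$ at station $m$, and let $\Lambda=\sum_mC_m\sum_t\lambda_{mt}$. Write $\psi=\phi+\varepsilon$, so that $\phi'=\alpha\psi/B$.

**Bounding the prices.** By convexity, an accepted option raises $\sum_t\phi(x_t)$ by at most
$$\frac\alpha B\sum_t\hat b_t\,\psi(x_t+\hat b_t).$$
The slots of $W$ contribute $\pi+\varepsilon E\le(1+\varepsilon)\tilde v$ to the sum. The pad has total mass at most $(h-1)E/H\le\varepsilon E$. By (i), its updated loads are no larger than any updated load in $W$. So it contributes at most $\varepsilon$ times as much as $W$. Summing over accepted options,
$$\Lambda\le\frac{(1+\varepsilon)^2}{1-2\varepsilon}\,\alpha V.\tag{6}$$

**Blocked options.** If an option is blocked at $t$, then $\beta_t>B-R\ge B(1-\frac1{2\alpha})$. By (ii), each of the slots $t,\dots,t+h-1$ has final price at least
$$\varepsilon(e^{\alpha-1/2}-1)\ge\varepsilon e^\alpha/2=3\theta/\varepsilon^3.$$
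Since $h\ge\varepsilon^2D^{\min}$, these prices sum to at least $3\rho D^{\max}/\varepsilon$.

At each station, cover the blocking slots from left to right by disjoint intervals of $h$ slots, each starting at a blocking slot. Every blocked window meets one of these intervals. The windows meeting a given interval lie within $3D^{\max}$ consecutive slots. The options $o_n^*$ with such windows therefore have total $\tilde v$ at most $3\rho D^{\max}C$. It follows that
$$\sum_{o_n^*\text{ blocked}}\tilde v_{o_n^*}\le\varepsilon\Lambda.\tag{7}$$

**Unblocked options.** We first enlarge the prices slightly. Fix a station. For $\sigma>0$, let $J_\sigma=\{t:\lambda_t\ge\sigma\}$. Form $J'_\sigma$ by adding the $H-1$ slots after each maximal run of $J_\sigma$ of length at least $D^{\min}-H+1$. Since $H-1\le\varepsilon D^{\min}$, we have $|J'_\sigma|\le|J_\sigma|/(1-\varepsilon)$. Thus $\lambda'_t=\int_0^\infty\mathbf 1\{t\in J'_\sigma\}\,d\sigma$ satisfies
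$$\lambda'\ge\lambda,\qquad\sum_t\lambda'_t\le\frac1{1-\varepsilon}\sum_t\lambda_t.\tag{8}$$

Consider an unblocked option $o_n^*$, and let $x$ be the padded load when EV $n$ arrives. By the optimality conditions for water-filling, the backup $b$ minimizes $\sum_t\int_{x_t}^{x_t+b_t}\psi$ among complete schedules with rate at most $r$. Over an interval of length $R$, the function $\psi$ changes by a factor of at most $e^{\alpha R/B}$. So every complete $b'$ with rate at most $r$ satisfies
$$\pi+\varepsilon E\le e^{2\alpha R/B}\sum_tb'_t\,\psi(x_t).$$
Assumption 4 gives $e^{2\alpha R/B}\le e^{\varepsilon/3}\le1+\varepsilon$. Hence
$$\pi\le(1+\varepsilon)\sum_tb'_t\,\phi(x_t)+\varepsilon^2E.\tag{9}$$

We claim that $b'$ can be chosen with $\sum_tb'_t\phi(x_t)\le\sum_ty^*_{nt}\lambda'_t$.

*Case (i): $r=R$.* Take $b'=y_n^*$. Prices only rise, so the claim holds.

*Case (ii): $r=E/H$.* Let $b'$ equal $r$ on the last $H$ slots of $W$. By invariant (i), its cost is at most $E\phi(x_{d-H})$. For $0<\sigma\le\phi(x_{d-H})$, the set $J_\sigma$ contains $\{a,\dots,d-H\}$, which has at least $D^{\min}-H+1$ slots. So $J'_\sigma\supseteq W$. Hence $\lambda'_t\ge\phi(x_{d-H})$ throughout $W$, and the claim holds.

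The utility obtained by EV $n$ is at least $\tilde v_{o_n^*}-\pi_{o_n^*}$. These utilities are nonnegative and sum to at most $V$. Combining (8), (9), the claim, $E\le\tilde v$ and $Y^*_{mt}\le C_m$ gives
$$(1-\varepsilon^2)\sum_{o_n^*\text{ unblocked}}\tilde v_{o_n^*}\le V+\frac{1+\varepsilon}{1-\varepsilon}\,\Lambda.$$
Together with (6) and (7), this yields
$$\sum_n\tilde v_{o_n^*}\le\frac V{1-\varepsilon^2}+\Big(\varepsilon+\frac1{(1-\varepsilon)^2}\Big)\frac{(1+\varepsilon)^2}{1-2\varepsilon}\,\alpha V\le\Gamma V.\qquad∎$$

### 4.3 Proof of Lemma 2

**The late schedule.** The second term of (2) ensures that $e_t\le\varepsilon C$ always holds. So the first two terms are both at least $b_t$. Since $|b|=E$, the backward pass places all $E$ units, and $f$ is complete.

For $t>\tau$, some energy is still unplaced after slot $t$ is processed, so $f_t$ is strictly below the third term of (2). If $t\in P$, then $f_t$ must equal the second term. Therefore
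$$t\in P\quad\Longrightarrow\quad e_t=\varepsilon C\ \text{ from this admission on.}\tag{10}$$

**Every EV is fully charged.** By (3), $\sum_{s\le t}f'_s\ge\sum_{s\le t}f_s$ for all $t$. In particular $|f'|\ge E$. The same inequality at $t-1$ bounds the second term of (3) by $f_t$, so
$$0\le f'_t\le\max\{z_t,f_t\}\le R.\tag{11}$$

It remains to show $|f'|\le E$. Write $z'_t=z_t\mathbf 1\{t\notin P\}$. If $f'=z'$, the bound is clear. Otherwise let $t$ be the last slot with $f'_t>z'_t$. Then $\sum_{s\le t}f'_s=\sum_{s\le t}f_s>0$, so $t\ge\tau$. Each later slot $s\in W$ has either $s\in P$ or $f_s=R$. In both cases $f'_s=z'_s\le f_s$. Hence $|f'|\le|f|=E$. Both $f$ and $f'$ are complete, and so is their mixture $y$.

**The total load.** The final counter $e_t=\sum_n(f_{nt}-b_{nt})^+$ satisfies
$$e_t\le\sum_nf_{nt}\le\sum_nb_{nt}+e_t.$$
By (11), $y_{nt}\le f_{nt}+z_{nt}$. Hence $Y_t\le\sum_nb_{nt}+\varepsilon C+\varepsilon^2C\le C$.

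For the lower bound there are two cases.

*Case (i): $e_t<\varepsilon C$.* By (10), slot $t$ belongs to no EV's set $P$. So $f'_{nt}\ge z_{nt}$ for all $n$, and $Y_t\ge(1-\varepsilon)Z_t$.

*Case (ii): $e_t=\varepsilon C$.* The late schedules alone give $Y_t\ge\varepsilon\sum_nf_{nt}\ge\varepsilon^2C\ge Z_t$. ∎

### 4.4 Proof of Lemma 3

For each EV served by the benchmark, define
$$z^*_{n,mt}=y^*_{n,mt}\,\mathbf 1\{Z^{(n-1)}_{mt}\le\varepsilon^2C_m/2\},\qquad y^\circ_{n,mt}=y^*_{n,mt}\,\mathbf 1\{Z_{mt}\le\varepsilon^2C_m/2\}.$$
Both vectors are zero for the other EVs. The schedule $z_n^*$ is adapted, because $y_n^*$ and $Z^{(n-1)}$ are. Rates are at most $\varepsilon^2C_m/2$, so $z_n^*$ is allowed in (4) for option $o_n^*$. That option is $\mathcal F_{a_n}$-measurable, and therefore
$$\mathbb E\sum_n\Delta_{o_n^*}\ge\mathbb E\sum_n\big[G(Z^{(n-1)}+z_n^*)-G(Z^{(n-1)})\big].$$

Now fix a scenario. We have $z_n^*\ge y_n^\circ$ and $Z^{(n-1)}\le Z$. Since $G$ is monotone with non-increasing increments, the $n$-th bracket is at least
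$$G\Big(Z+\sum_{i\le n}y_i^\circ\Big)-G\Big(Z+\sum_{i<n}y_i^\circ\Big).$$
With $Y^\circ=\sum_ny_n^\circ$, these terms sum to $G(Z+Y^\circ)-G(Z)\ge G(Y^\circ)-G(Z)$.

Wherever $Y^*$ and $Y^\circ$ differ, $Y^*_{mt}\le C_m<2\varepsilon^{-2}Z_{mt}$. So $Y^*\le Y^\circ+2\varepsilon^{-2}Z$. Monotonicity, subadditivity and concavity along rays give $G(Y^*)\le G(Y^\circ)+2\varepsilon^{-2}G(Z)$. Taking expectations proves the lemma. ∎

### 4.5 Proof of Theorem 2

The prophet can choose whom to admit after seeing the prices, so Lemma 3 does not apply. We instead show that, within each busy period, a single rejected EV accounts for all the savings missed outside busy slots. The admission decisions and the base load of Algorithm 2 do not depend on realized prices, so they are deterministic.

**Busy periods.** As in Section 4.2, $\ell_t$ is non-increasing from the current slot on. A heavy EV has $\mu=\bar\ell$. Since $R_n\le\bar\ell/2$,
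$$u_{nt}=R_n\quad\text{for every }t\in W_n\text{ that is not busy when heavy EV }n\text{ arrives.}\tag{12}$$
Because $|u_n|<E_n\le R_n|W_n|$, some slot of $W_n$ is busy at that moment. The busy slots thus form a nonempty prefix of $W_n$.

A *busy period* is a maximal run of slots that are busy at the end of the execution. Past slots never change status, and busy slots stay busy. So two heavy EVs use the same copy of BOOK exactly when they arrive in the same busy period, and that period contains their busy prefixes. From now on $\ell$ is the final base load, $N$ is the set of slots that never become busy, and $\zeta=\sum_n\zeta_n$.

**Feasibility.** Fix a slot $t$. The heavy EVs that found $t$ busy within their windows all use one copy of BOOK, so their backups total at most $B$ there. Every other admitted EV has $b_{nt}\le u_{nt}$, by definition or by (12). The backups therefore total at most $B+\bar\ell\le(1-\varepsilon-\varepsilon^2)C$.

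The rule for open slots gives $\zeta_t\le\bar\ell$, so the plans total at most $\ell_t+\zeta_t\le\varepsilon^2C$. Lemma 2 gives feasibility and $Y\ge(1-\varepsilon)Z$.

**The algorithm's welfare.** For a heavy EV, put $\tilde v_n=g_n+(1-\varepsilon)\,\bar q\cdot u_n\in[E_n,\rho E_n]$. Its utility is $\tilde v_n-\pi_n$, so Lemma 1 applies to each copy of BOOK. Let $V_I$ be the total $\tilde v$ accepted in busy period $I$, and let $V=\sum_IV_I$. Let $A$ be the total net value of all admitted EVs, and let $Q=\mathbb E[q\cdot\zeta]$.

From $\mathrm{ALG}\ge A+(1-\varepsilon)\,\mathbb E[q\cdot Z]$ and the definition of the plans, we obtain
$$\mathrm{ALG}\ge\max\big\{A,\ \ \varepsilon(1-\varepsilon)\,\bar q\cdot\ell,\ \ V+(1-\varepsilon)^2Q\big\}.\tag{13}$$
Similarly, $\mathbb E[q\cdot Y]$ covers the discounts $(1-\varepsilon)\,\bar q\cdot u_n$ given to admitted heavy EVs. So the expected profit is nonnegative.

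**The prophet's welfare.** We cover it by six terms. The words "admitted" and "rejected" refer to Algorithm 2, and all rejected EVs are heavy.

1. *Net values of admitted EVs.* These total at most $A$.

2. *Net values of rejected EVs.* Apply Lemma 1 to each busy period, in each scenario. Since $g_n\le\tilde v_n$, these values total at most $\Gamma V$.

3. *Savings in busy slots.* There $C<4\varepsilon^{-2}\ell_t$, so their expectation is at most $4\varepsilon^{-2}\,\bar q\cdot\ell$.

4. *Savings of admitted heavy EVs in $N$.* By (12), their expectation is at most $\bar q\cdot\ell$.

5. *Savings of light EVs.* Let $y$ be the prophet's schedule for a light EV $n$, restricted to the slots open for $n$. For every $\sigma$,
$$\sum_{t:\,q_t\ge\sigma}y_t\le|\zeta_n^\sigma|\le\frac{q\cdot\zeta_n^\sigma}{\sigma}.$$
Since $q_t\le\kappa\le e^\alpha$, integration over $\sigma$ gives
$$q\cdot y\le E_n+\int_1^{e^\alpha}\frac{q\cdot\zeta_n^\sigma}{\sigma}\,d\sigma\le g_n+\alpha\,q\cdot\zeta_n.$$
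A slot that fails to be open for some EV has $C<4\varepsilon^{-2}\zeta_t$. So the expected savings of light EVs are at most $A+(\alpha+4\varepsilon^{-2})Q$.

6. *Savings of rejected EVs in $N$.* Fix a busy period $I$ with a rejection, and let $n$ be its rejected EV with the latest departure. All rejected EVs of $I$ arrive inside $I$. Their slots in $N$ therefore come after $I$ and lie in $W_n$. Whichever of them the prophet serves, their savings in $N$ are at most $C\sum_{t\in W_n\cap N}q_t$.

   By (12), $\tilde v_n\ge(1-\varepsilon)R_n\sum_{t\in W_n\cap N}\bar q_t$. In the input to this copy of BOOK, replace EV $n$ by $\lfloor C/R_n\rfloor\ge(1-\varepsilon)C/R_n$ identical EVs. A rejection leaves the state unchanged, so all of them are rejected and $V_I$ is unchanged. Serving all of them is feasible, so Lemma 1 gives
$$(1-\varepsilon)^2\,C\sum_{t\in W_n\cap N}\bar q_t\le\Gamma V_I.$$
   Summing over $I$, the expectation of this term is at most $\Gamma V/(1-\varepsilon)^2$.

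Add the six bounds and use $\alpha\le2\Gamma$:
$$\mathrm{OPT}^+\le\frac{2\Gamma}{(1-\varepsilon)^2}\big(V+(1-\varepsilon)^2Q\big)+2A+(1+4\varepsilon^{-2})\,\bar q\cdot\ell+4\varepsilon^{-2}Q.$$
By (13), the CR is at most
$$\frac{2\Gamma}{(1-\varepsilon)^2}+2+\frac{1+4\varepsilon^{-2}}{\varepsilon(1-\varepsilon)}+\frac{4\varepsilon^{-2}}{(1-\varepsilon)^2}\le2(1+19\varepsilon)\alpha+6\varepsilon^{-3}.\qquad∎$$

## 5 Related Work

One line of research treats demand as adversarial and supply as known. Logarithmic ratios go back to online routing [5] and online knapsack [11]. Sun et al. [13] study EV charging when partial charges are allowed. Sun et al. [2] obtain order-optimal ratios for rigid items that depart from multiple knapsacks. For rigid jobs without costs, Ekbatani et al. [3] prove that the optimal leading constant is one. Their second-order term, $O(\ln\ln\theta)$, is smaller than ours, and the case $\kappa=0$ of Theorem 3(a) is essentially their lower bound. The model closest to ours is that of [1], which adds scheduling and known prices.

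A second line treats supply as uncertain. Yi, Lin and Chen [14] charge one EV under adversarial prices and penalize unfinished charging. Zhang et al. [15] and Luo et al. [16] use stochastic control for stations with renewable supply, together with a statistical model of demand. These works do not make firm promises to adversarial arrivals.

Tucker and Alizadeh [4] come closest to joining the two lines. They price reservations at several facilities, with known grid prices and interval forecasts of solar output. Their algorithm plans for the lowest solar output, and its ratio depends on the interval widths and the number of resources. Their model includes advance reservations and solar that adds to capacity, which ours does not.

Our first benchmark, which knows the requests but not future random outcomes, is of the kind used for reusable resources with stochastic durations [17]. Our second is the benchmark of prophet inequalities [12].

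## 6 Conclusions

Under the usual boundedness and small-rate assumptions, firm charging commitments remain logarithmically competitive when energy costs are random. The optimal leading term is $\ln\theta$ for networks with a known cost law, against a non-anticipative benchmark. It is $2\ln\theta$ for one station with an unbiased price forecast, against a prophet.

We have not optimized the lower-order terms, which dominate for moderate $\theta$. Algorithm 1 also works on an explicit scenario tree, which may be large. Natural next questions are whether a forecast suffices for a network with one common price, and what is possible when price spikes exceed the drivers' values.
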